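# The Value of Diversity in Adversarial Regression with Multiple Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

When one attack is used against many learners, it seems prudent for them to deploy different models. We determine how much this can help in the multi-learner regression game of Tong, Yu, Alfeld and Vorobeychik, working with the exact costs of that game. For every dataset, attack cost, attack probability and number of learners, the best common model has average cost within a factor $(1+\sqrt2)/2\approx1.207$ of the best collection of models. This constant is optimal, already with two learners and two features. Diversity gains nothing when every instance is attacked, or when the learners can halve the damage of a fully successful attack. The threshold of one half is also optimal. The proof rewrites any collection of models as a system of orthogonal groups and then merges the groups into one model.

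## 1 Introduction

Spam and malware are usually prepared once and sent to many targets. Tong et al. (2018) capture this with a game in which $n$ learners choose linear regression models, and an attacker then makes a single modification of the features against all of them. They study a surrogate of this game and find that its learners all choose the same model in equilibrium.

We ask whether the learners *should* use the same model. Suppose that a planner could give a different model to each of them, so that no modification suits all the targets. How much better could they do? The surrogate cannot tell us. Its total cost is $\sum_i\|X\theta_i-y\|^2$ plus a nonnegative multiple of $\sum_{i,j}(\theta_i^\top\theta_j)^2$, and by Jensen's inequality this never increases when all models are replaced by their mean. The exact costs are not convex, and under them diversity can strictly help.

We make three contributions. First, we show that the planner's problem is equivalent to splitting the population into weighted groups with orthogonal models, each facing a weakened attacker. Second, we bound the gain from any such split. The bound is zero in two explicit regimes and never exceeds a factor $(1+\sqrt2)/2$. Third, we show that the bound is tight along its whole trade-off curve. As a consequence, when attacks are certain, known single-learner algorithms solve the planner's problem for any number of learners.

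**Related Work** Stackelberg prediction games with one learner were introduced by Brückner and Scheffer (2011). For squared loss and certain attack, Bishop et al. (2020) compute a global optimum in polynomial time, and Wang et al. (2022) reduce the problem to least squares on a sphere. Our merging step averages models in the coordinates of Wang et al. These papers concern a single learner, so the question of diversity does not arise in them. From Tong et al. (2018) we use only the model and the attacker's first-order condition.

Diverse or misaligned models have been proposed as a defense for ensembles of classifiers (Kariyappa and Qureshi, 2019; Pang et al., 2019), and Perdomo and Singer (2019) design attacks against several classifiers at once. Our question is also related to algorithmic monoculture. Kleinberg and Raghavan (2021) show that a shared ranking can lower welfare in hiring, and Kleinberg et al. (2026) prove a tight price of anarchy of 2 in that setting. Cohen et al. (2026) study joint failures of models trained on one dataset. These three papers do not model feature manipulation. Hedden and Raghavan (2026) discuss informally whether a monoculture is easier to game, and suggest averaging diverse algorithms into one. We know of no earlier bound comparing the best common model with the best diverse profile in the present game.

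## 2 Model

### 2.1 Modeling the Players

The data are features $X\in\mathbb R^{m\times d}$, labels $y\in\mathbb R^m$ and attacker targets $z\in\mathbb R^m$. Learner $i$ chooses $\theta_i\in\mathbb R^d$, and we call $\Theta=[\theta_1,\dots,\theta_n]$ a *profile*. Given an attack cost $\lambda>0$, the attacker responds with

$$X^*=\arg\min_{X'}\ \sum_{i=1}^n\|X'\theta_i-z\|^2+\lambda\|X'-X\|_F^2 .$$

Attacks occur with probability $\beta\in(0,1]$, so learner $i$ pays

$$c_i(\Theta)=\beta\|X^*\theta_i-y\|^2+(1-\beta)\|X\theta_i-y\|^2 .$$

We leave the models unconstrained, as Bishop et al. and Wang et al. do. Tong et al. assume a compact convex action set and linearly independent features. With such features and $\beta<1$, the total cost is coercive, so every sufficiently large ball gives the same optimal values as $\mathbb R^d$.

### 2.2 The Planner's Problem

We use two reference quantities:

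$$L=(1-\beta)\min_\theta\|X\theta-y\|^2,\qquad T=\beta\|z-y\|^2 .$$

No learner can pay less than $L$. The quantity $T$ is the further damage to a least squares learner when the attacker reaches its target exactly.

**Definition 1 (Value of Diversity).** The *excess cost* of a profile is $\frac1n\sum_ic_i(\Theta)-L$. A *monoculture* is a profile with $\theta_1=\dots=\theta_n$. Let $P$ be the infimum of the excess cost over all profiles, and $M$ its infimum over monocultures. The *value of diversity* is $M-P$.

We make two normalizations in all proofs. Replacing $(X,\Theta,\lambda)$ by $(cX,\Theta/c,\lambda/c^2)$ changes no cost, so we take $\lambda=n$. We also divide all costs, including $L$ and $T$, by $\beta$, and write $\alpha=(1-\beta)/\beta$.

Let $\Pi$ be the orthogonal projection onto the column space of $X$, and put

$$u(\theta)=X\theta-\Pi y,\qquad g=\Pi(z-y),\qquad h=(I-\Pi)(z-y),\qquad b=-(I-\Pi)z .$$

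Then $T=\|g\|^2+\|h\|^2$. For $r\in[0,1]$, define

$$f(\theta,r)=\|rX\theta+(1-r)z-y\|^2+\alpha\|u(\theta)\|^2 .$$

This is the excess cost of a model that retains a fraction $r$ of its own prediction under attack. It splits orthogonally as $f(\theta,r)=F(u(\theta),r)+G(r)$, where

$$F(u,r)=\|r(u-g)+g\|^2+\alpha\|u\|^2,\qquad G(r)=\|rb+h\|^2 .$$

Finally, let $R(\theta)=1/(1+\|\theta\|^2)$.

**Definition 2 (Orthogonal Partition).** An *orthogonal partition* consists of $K\le n$ *groups* $(p_k,\phi_k)$. The masses $p_k>0$ sum to one, and the models $\phi_k\in\mathbb R^d$ are pairwise orthogonal, with zero models allowed. Its cost is

$$\sum_kp_kf(\phi_k,r_k),\qquad\text{where } r_k=\frac1{1+p_k\|\phi_k\|^2}.$$

**Theorem 1 (Reduction to Orthogonal Groups).** *The excess cost of every profile is at least the cost of some orthogonal partition. Conversely, the cost of every orthogonal partition is the excess cost of some profile. The monoculture with model $\theta$ has excess cost $f(\theta,R(\theta))$.*

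*Proof.* The attacker's first-order condition is $(X^*\Theta-z\mathbf 1^\top)\Theta^\top+n(X^*-X)=0$. Multiplying on the right by $\Theta$ gives

$$X^*\Theta-z\mathbf 1^\top=(X\Theta-z\mathbf 1^\top)(I+\Theta^\top\Theta/n)^{-1}.$$

Let $w_1,\dots,w_n$ be an orthonormal eigenbasis of $\Theta^\top\Theta$. Put $a_k=\Theta w_k/\sqrt n$, $\sigma_k=\mathbf 1^\top w_k/\sqrt n$ and $r_k=1/(1+\|a_k\|^2)$. The $a_k$ are pairwise orthogonal, and $\sum_k\sigma_k^2=1$. Computing Frobenius norms in this basis,

$$\frac1n\sum_ic_i=\sum_{k=1}^n\Big(\|r_kXa_k+(1-r_k)\sigma_kz-\sigma_ky\|^2+\alpha\|Xa_k-\sigma_ky\|^2\Big).\tag{1}$$

Discard the terms with $\sigma_k=0$, which are nonnegative. For the others, set $p_k=\sigma_k^2$ and $\phi_k=a_k/\sigma_k$. The $k$th term becomes $p_k(f(\phi_k,r_k)+L)$, which proves the first claim.

Given a partition, choose an orthonormal basis with $\mathbf 1^\top w_k=\sqrt{np_k}$ for $k\le K$ and $\mathbf 1^\top w_k=0$ for $k>K$. Let $\Theta=\sum_{k\le K}\sqrt{np_k}\,\phi_kw_k^\top$. The $w_k$ are eigenvectors of $\Theta^\top\Theta$, and the terms of (1) with $k>K$ vanish. This proves the second claim, and the case $K=1$ gives the third. ∎

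The groups are spectral components of the profile, so their masses need not be multiples of $1/n$. Theorem 1 shows why diversity might help. A group of mass $p_k$ faces an attacker whose cost is multiplied by $1/p_k$, and hence $r_k\ge R(\phi_k)$.

## 3 Theoretical Analysis

We first locate the pairs $(\theta,r)$ that beat every monoculture. We then show how to merge groups, and combine the two steps to bound $M-P$. Throughout, $x_+=\max\{x,0\}$, and

$$\pi(q)=\frac{1-q}{1+q},\qquad \kappa=3-2\sqrt2 .$$

For $q\in[0,1]$ we have

$$0\le1-q-\pi(q)=q\,\pi(q)=3-(1+q)-\frac2{1+q}\le\kappa .\tag{2}$$

### 3.1 Location of Improving Pairs

Call $(\theta,r)$ *improving* if $f(\theta,r)<M$. An improving pair has $r\ne R(\theta)$. We call it *sheltered* if $r>R(\theta)$ and *exposed* if $r<R(\theta)$.

Let $U(r)=\min_\theta f(\theta,r)$, so that $U(0)=T$. For $\alpha>0$, minimizing $F$ over $u$ gives

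$$U(r)=G(r)+\|g\|^2\psi(r),\qquad\psi(r)=\frac{\alpha(1-r)^2}{\alpha+r^2}.$$

The function $\psi$ decreases on $[0,1]$, with $\psi(0)=1$ and $\psi'(0)=-2$.

**Lemma 1.** *At least one of the following holds.*

- *(a) There is no sheltered pair.*
- *(b) There is no exposed pair, and $M\le T$.*
- *(c) We have $\alpha>0$, $M>T$ and $\langle b,h\rangle>\|g\|^2$. Moreover, there is $r_0\in(0,1)$ with $U(r_0)=M$ such that all sheltered pairs have $r>r_0$ and all exposed pairs have $r<r_0$.*

*Proof.* If $M>T$, a least squares model together with $r=0$ is an exposed pair. So the second assertion of (b) follows from the first.

Let $J=\{r\in[0,1]:U(r)<M\}$. For $r\in J$, the set $\{\theta:f(\theta,r)<M\}$ is convex, and $r-R(\theta)$ does not vanish on it. Hence all improving pairs with this $r$ have the same type. An improving pair stays improving, with the same type, when $r$ changes slightly. Therefore $J$ is relatively open, and the type is constant on each component of $J$. If $J$ is empty or an interval, then (a) or (b) holds.

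If $\alpha=0$, then $U=G$ on $(0,1]$ and $U(0)\ge G(0)$. So $U$ is convex, and we are done. If $\alpha>0$, differentiation gives

$$\psi''(r)=\frac{2\alpha H(r)}{(\alpha+r^2)^3},\qquad H(r)=(1-\alpha)(3r^2-\alpha)-2r^3+6\alpha r,$$

and $H'(r)=6(1-r)(r+\alpha)\ge0$. Thus $\psi''$ increases as long as it is negative, and stays nonnegative afterwards. Since $U''=2\|b\|^2+\|g\|^2\psi''$, the derivative $U'$ decreases on an initial interval, possibly empty, and is nondecreasing afterwards.

Suppose $r_-<r'<r_+$ with $r_\pm\in J$ and $r'\notin J$. By the mean value theorem, there are $s_1\in(r_-,r')$ and $s_2\in(r',r_+)$ with $U'(s_1)>0>U'(s_2)$. The shape of $U'$ forces $U'>0$ on $[0,s_1]$. Hence $[0,r_-]\subseteq J$, and $U'(0)=2\langle b,h\rangle-2\|g\|^2>0$.

It follows that a disconnected $J$ has exactly two components. The first is $[0,r_0)$, with $U(r_0)=M$, and it is of exposed type because it contains $0$. If the second is also exposed, (b) holds. Otherwise (c) holds. ∎

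### 3.2 Merging the Groups

Fix an orthogonal partition and a nonempty set $\mathcal I$ of its groups. Let $(r,u)$ be the random pair that equals $(r_k,u(\phi_k))$ with probability $p_k$ for $k\in\mathcal I$, and equals $(0,0)$ with the remaining probability. Define

$$\bar r=\mathbb E r,\qquad\hat\theta=\frac1{\bar r}\sum_{k\in\mathcal I}p_kr_k\phi_k,\qquad\hat u=u(\hat\theta)=\frac{\mathbb E[ru]}{\bar r}.$$

Let $v=r(u-g)$, whose mean is $\bar v=\bar r(\hat u-g)$. Orthogonality and the identity $p_kr_k^2\|\phi_k\|^2=r_k-r_k^2$ give

$$\frac1{R(\hat\theta)}=\frac1{\bar r}+1-\frac{\mathbb Er^2}{\bar r^2}\le\frac1{\bar r}.\tag{3}$$

The merged model $\hat\theta$ may be less accurate on clean data than the groups are on average. We will show that the groups then pay for this advantage under attack. We start with an elementary inequality.

**Lemma 2.** *Let $0<q\le1$ and $1\le\mu\le1/q$. Let $V$ be a random vector with mean $\bar V$ and $\mathbb E\|V\|^2\ge\|\bar V\|^2/q$. Then, for every vector $w$,*

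$$\mathbb E\|V+w\|^2\ge q\|\mu\bar V+w\|^2+\pi(q)\|w\|^2 .$$

*Proof.* Put $j=q\mu\in[q,1]$. Completing the square,

$$\begin{aligned}\mathbb E\|V+w\|^2-q\|\mu\bar V+w\|^2&\ge\frac{1-j^2}q\|\bar V\|^2+2(1-j)\langle\bar V,w\rangle+(1-q)\|w\|^2\\&\ge\big(1-q-q\pi(j)\big)\|w\|^2 .\end{aligned}$$

Now use $\pi(j)\le\pi(q)$ and (2). ∎

**Lemma 3 (Accuracy Forces Dispersion).** *Suppose that $\hat u\ne0$ and $q:=\mathbb E\|u\|^2/\|\hat u\|^2<1$. Put*

$$t=\bar r/q,\qquad\tau=1-t,\qquad\eta=\|\hat u-g\|,\qquad\zeta=\langle\hat u,g-\hat u\rangle_+/\eta,$$

*with $\zeta=0$ if $\eta=0$. Then $\mathbb Er^2\ge\bar r^2/q$, $0<t\le1$, and*

$$\mathbb E\|v\|^2\ge q\,(t\eta-\tau\zeta)_+^2,\tag{4}$$

$$\mathbb E\|v\|^2\ge q^2t^2\eta^2+q(1-q)(t\eta-2\zeta)_+^2 .\tag{5}$$

*In particular, if $\zeta=0$ then $\mathbb E\|v\|^2\ge\|\bar v\|^2/q$.*

*Proof.* Write $\xi=\|\hat u\|$. Cauchy–Schwarz gives $\bar r^2\xi^2\le q\xi^2\,\mathbb Er^2$. Since $\mathbb Er^2\le\bar r$, this proves the first two claims. The rest is trivial if $\eta=0$, so assume $\eta>0$.

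Let $O$ be the rotation that takes $\hat u/\xi$ to $(\hat u-g)/\eta$ within their common plane and fixes the orthogonal complement. If these two vectors are equal or opposite, take $O=\pm I$. Their inner product is at least $-\zeta/\xi$, so $\langle w,Ow\rangle\ge-(\zeta/\xi)\|w\|^2$ for all $w$.

Let $\Sigma=\mathbb E[r\|u-\hat u\|^2]$. Since $\mathbb E[r(u-\hat u)]=0$, every constant vector $w$ satisfies

$$\begin{aligned}\mathbb E\langle v,O(u-w)\rangle&=\bar r\langle\hat u-g,O(\hat u-w)\rangle+\mathbb E\big[r\langle u-\hat u,O(u-\hat u)\rangle\big]\\&\ge\frac{qt\eta}\xi\langle\hat u,\hat u-w\rangle-\frac\zeta\xi\,\Sigma .\end{aligned}\tag{6}$$

First take $w=0$. As $r\le1$, we have $\Sigma=\mathbb E[r\|u\|^2]-\bar r\xi^2\le q\tau\xi^2$. So the right side of (6) is at least $q\xi(t\eta-\tau\zeta)$. The left side is at most $\xi(q\,\mathbb E\|v\|^2)^{1/2}$. This proves (4).

Next take $w=\bar u:=\mathbb Eu$. Put $\delta=\langle\hat u,\hat u-\bar u\rangle/\xi$, which is positive because $\|\bar u\|\le\sqrt q\,\xi$. Let $\sigma_u^2=\mathbb E\|u-\bar u\|^2$ and $\sigma_v^2=\mathbb E\|v-\bar v\|^2$. Then

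$$\Sigma\le\mathbb E[r\|u-\bar u\|^2]\le\sigma_u^2\le q\xi^2-(\xi-\delta)^2\le\min\Big\{2q\xi\delta,\ \frac{q\delta^2}{1-q}\Big\}.$$

In the last step, the two differences are $(1-q)(\xi-\delta)^2+q\delta^2$ and $(\delta-(1-q)\xi)^2/(1-q)$. The left side of (6) now equals $\mathbb E\langle v-\bar v,O(u-\bar u)\rangle$, so

$$\sigma_v\,\delta\sqrt{\frac q{1-q}}\ \ge\ \sigma_v\sigma_u\ \ge\ q\delta(t\eta-2\zeta).$$

Since $\|\bar v\|=qt\eta$, this proves (5). ∎

**Lemma 4 (Merging Inequality).** *In the setting of Lemma 3, let $\mu=1/(\tau+qt)$. Then $1\le\mu\le1/q$, $\mu\bar r\le R(\hat\theta)$, and*

$$\mathbb E\|v+g\|^2\ge q\|\mu\bar v+g\|^2+\pi(q)\|g\|^2 .\tag{7}$$

*Proof.* The bounds on $\mu$ follow from $0<t\le1$. By (3) and Lemma 3,

$$\frac1{\mu\bar r}=\frac1{\bar r}+1-\frac1q\ge\frac1{R(\hat\theta)} .$$

If $\zeta=0$, then (7) follows from Lemmas 2 and 3.

Suppose $\zeta>0$. Then $\langle\hat u-g,g\rangle=-\eta(\eta+\zeta)$, so $\|g\|\ge\eta+\zeta$. As (7) is homogeneous in $(u,g)$, we may assume $\eta+\zeta=1$. With $j=q\mu$ and $a=t\eta$, we have

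$$\mathbb E\|v+g\|^2-q\|\mu\bar v+g\|^2=(1-q)\|g\|^2-q\Gamma,\qquad\Gamma=j^2a^2+2(1-j)a-\frac{\mathbb E\|v\|^2}q .$$

By (2) and $\|g\|\ge1$, it suffices to show that $\Gamma\le\pi(q)$. We use the inequality

$$2(1-s)x-(1-s^2)x^2\le\pi(s)\qquad(s\in[0,1],\ x\in\mathbb R).\tag{8}$$

*Case $q\le1/2$.* Put $\rho=jt\le t$. Since $t\eta-\tau\zeta=\eta-\tau$, inequality (4) gives

$$\Gamma\le\rho^2\eta^2+2(t-\rho)\eta-(\eta-\tau)_+^2 .$$

The right side is nondecreasing in $\eta$ on $[0,\tau]$. For $\eta\ge\tau$ it equals $2(1-\rho)\eta-(1-\rho^2)\eta^2-\tau^2$. Hence $\Gamma\le\pi(\rho)-\tau^2$ by (8). As $\tau+2qt\le1$, we have $\pi(\rho)=\tau/(\tau+2qt)\le1-2qt$. Therefore

$$\Gamma\le1-2qt-\tau^2=(1-q)^2-(\tau-q)^2\le\pi(q).$$

*Case $q\ge1/2$.* Inequality (5) gives

$$\Gamma\le\big[2(1-j)a-(1-j^2)a^2\big]+(1-q)\big[a^2-(a-2\zeta)_+^2\big].$$

By (8), the first bracket is at most $\pi(j)=(1-q)\tau/(\tau+q+qt)$. In the second bracket, $a=t(1-\zeta)$. While $a\ge2\zeta$, this bracket equals $4\zeta(t-(1+t)\zeta)\le t^2/(1+t)$. For larger $\zeta$ it equals $a^2$, which decreases in $\zeta$. It therefore remains to show that

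$$\frac{t^2}{1+t}\le\frac1{1+q}-\frac\tau{\tau+q+qt}=\frac{2qt}{(1+q)(\tau+q+qt)} .$$

This is equivalent to $(1-q^2)t^2-(1+q^2)t+2q\ge0$. The left side is concave in $q$. It equals $(3t^2-5t+4)/4>0$ at $q=1/2$, and $2-2t\ge0$ at $q=1$. ∎

### 3.3 Bounding the Value of Diversity

We can now prove the main result.

**Theorem 2 (Value of Diversity).** *Let $n$, $X$, $y$, $z$ and $\lambda>0$ be arbitrary. If $\beta=1$, then $M=P$. If $0<\beta<1$, then*

$$M-P\le\Big(\sqrt{2\min\{M,T\}}-\sqrt T\Big)_+^2 .\tag{9}$$

*Proof.* By Theorem 1, it suffices to bound $M-C$, where $C$ is the cost of an arbitrary orthogonal partition. We follow the cases of Lemma 1.

*Case (a).* Every group has $r_k\ge R(\phi_k)$, so no pair $(\phi_k,r_k)$ is improving. Hence $C\ge M$.

*Case (b).* Here $M\le T$, and $f(\theta,s)\ge M$ whenever $s\le R(\theta)$. We merge all the groups. If $\alpha=0$ or $\mathbb E\|u\|^2\ge\|\hat u\|^2$, then Jensen's inequality and (3) give

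$$C=\mathbb E\|v+g\|^2+\alpha\,\mathbb E\|u\|^2+\mathbb EG(r)\ge f(\hat\theta,\bar r)\ge M .$$

Since (c) requires $\alpha>0$, this completes the proof for $\beta=1$.

Otherwise, take $q$ and $\mu$ from Lemmas 3 and 4. As $\mathbb Er^2\ge\bar r^2/q$, Lemma 2 applies to $V=rb$ and gives $\mathbb EG(r)\ge qG(\mu\bar r)+\pi(q)\|h\|^2$. Adding (7) and the identity $\alpha\,\mathbb E\|u\|^2=q\alpha\|\hat u\|^2$, we obtain

$$C\ge qf(\hat\theta,\mu\bar r)+\pi(q)T\ge qM+\pi(q)T .$$

Thus

$$M-C\le(1-q)\Big(M-\frac T{1+q}\Big)=2M+T-(1+q)M-\frac{2T}{1+q}.$$

The middle expression is nonpositive if $2M\le T$. The last is at most $(\sqrt{2M}-\sqrt T)^2$ by the AM–GM inequality. This proves (9).

*Case (c).* Here $M>T$, so the right side of (9) is $\kappa T$. Let $\mathcal I$ be the set of groups with $f(\phi_k,r_k)<M$, and let $p$ be their total mass. We may assume $p>0$, and we merge only these groups. Each of them is sheltered, so $r_k>r_0$ for $k\in\mathcal I$.

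We claim that $\langle u(\phi_k),g\rangle<0$ for $k\in\mathcal I$. The function $f(\phi_k,\cdot)$ is convex, and its derivative at $0$ is

$$2\langle u(\phi_k),g\rangle+2\big(\langle b,h\rangle-\|g\|^2\big).$$

If the claim failed, this function would be increasing. We would then have $f(\phi_k,r_k)\ge f(\phi_k,R(\phi_k))\ge M$, a contradiction. Consequently $\langle\hat u,g\rangle<0$, and in particular $\hat u\ne0$.

Let $q=\min\{p,\ \mathbb E\|u\|^2/\|\hat u\|^2\}$. Then $\mathbb E\|v\|^2\ge\|\bar v\|^2/q$. For $q=p$ this is Cauchy–Schwarz, because $v$ vanishes outside an event of probability $p$. For $q<p$ it is the case $\zeta=0$ of Lemma 3. Lemma 2 with $\mu=1$, together with (2), now gives

$$\mathbb EF(u,r)\ge qF(\hat u,\bar r)+(1-q-\kappa)\|g\|^2 .\tag{10}$$

Since $\langle b,h\rangle>0$, the convex function $G$ is increasing on $[0,1]$. So $G_0(s)=G(\max\{s,r_0\})$ is convex and nondecreasing, and

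$$\mathbb EG_0(r)\ge G_0(\bar r)\ge qG_0(\bar r)+(1-q)G(r_0).\tag{11}$$

Next, $F(\hat u,\bar r)+G_0(\bar r)\ge M$. If $\bar r\ge r_0$, this holds because $\bar r\le R(\hat\theta)$ and all exposed pairs lie below $r_0$. If $\bar r<r_0$, the left side is at least $\|g\|^2\psi(\bar r)+G(r_0)\ge U(r_0)=M$.

Put $T_0=\|g\|^2+G(r_0)$, so that $T_0\ge U(r_0)=M$. Adding (10) and (11) yields

$$\sum_{k\in\mathcal I}p_kf(\phi_k,r_k)+(1-p)T_0\ge qM+(1-q)T_0-\kappa\|g\|^2 .$$

The groups outside $\mathcal I$ contribute at least $(1-p)M$ to $C$. Therefore

$$C\ge M+(p-q)(T_0-M)-\kappa\|g\|^2\ge M-\kappa T .\qquad∎$$

**Corollary 1.** *In every instance:*

1. *$M-P\le(3-2\sqrt2)\,T$.*
2. *$M\le\frac{1+\sqrt2}2P$. The same factor holds for the full average costs $M+L$ and $P+L$.*
3. *If $P\le T/2$, then $M=P$.*

*Proof.* The right side of (9) is at most $\kappa\min\{M,T\}$, and $1/(1-\kappa)=(1+\sqrt2)/2$. This gives the first two claims.

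If $T/2<M\le T$, then (9) gives $P\ge T-(\sqrt{2T}-\sqrt M)^2>T/2$. If $M>T$, then $P>(1-\kappa)T\ge T/2$. So $P\le T/2$ forces $M\le T/2$, and then the right side of (9) vanishes. ∎

## 4 Computing the Optimum

A monoculture of $n$ learners with attack cost $\lambda$ induces the same attack as one learner with attack cost $\lambda/n$. By Theorem 2 and Corollary 1, the planner can therefore solve this single-learner problem and give the solution to everyone. The result is within a factor $(1+\sqrt2)/2$ of the optimum over all $nd$ variables. It is globally optimal if $\beta=1$, or if its excess cost is at most $T/2$, which can be checked directly.

For $\beta=1$, Wang et al. (2022) show that, when the single-learner problem has a minimizer, an $\epsilon$-optimal solution can be found in $\tilde O(N/\sqrt\epsilon)$ operations. Here $N$ is the number of nonzero entries of the data matrix. One call to their algorithm thus solves the $n$-learner problem to the same accuracy.

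The planner may not know $\beta$. A guarantee for all $\beta$ at once is available if the common model is drawn at random, even when the attacker observes the draw.

**Corollary 2 (Unknown Attack Probability).** *Let $\ell(\Theta)\in\mathbb R^2$ list the average loss of a profile on attacked data and on clean data. For every $\Theta$ and $\epsilon>0$, there is a finite lottery over monocultures whose expected loss vector is at most $\frac{1+\sqrt2}2\ell(\Theta)+(\epsilon,\epsilon)$ in both coordinates.*

*Proof.* The vector $\ell$ does not depend on $\beta$. Let $\mathcal K$ be the closed convex hull of $\{\ell(\theta\mathbf 1^\top):\theta\in\mathbb R^d\}+\mathbb R_+^2$. If $\frac{1+\sqrt2}2\ell(\Theta)\notin\mathcal K$, then some nonnegative vector $(\beta,1-\beta)$ strictly separates this point from $\mathcal K$. For $\beta>0$ this contradicts Corollary 1. For $\beta=0$ it contradicts the optimality of least squares on clean data. ∎

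## 5 Tightness Analysis

We now show that (9) cannot be improved at any ratio $M/T\in(1/2,1]$. The instances have two features. One is less accurate but resists attack. The other is more accurate, but so faint that any learner who relies on it is controlled by the attacker.

**Theorem 3 (Tightness).** *Fix $n\ge2$, $\lambda>0$ and $\chi\in(1/2,1]$. There are sequences of instances, with three samples and two linearly independent features, along which*

$$\frac MT\to\chi\qquad\text{and}\qquad\frac{M-P}T\to\big(\sqrt{2\chi}-1\big)^2 .$$

*Such a sequence exists (i) for every fixed $\beta\in(0,1)$, and (ii) with $L=0$ and $\beta\to1$.*

*Proof.* Let $q=\sqrt{2/\chi}-1\in(0,1)$. For large $x>0$, define $s>0$ by

$$\frac{1+x}{1+s}=\frac q{1+q}.$$

Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, and choose vectors $o$ and $w$ as follows.

- For (i), $\alpha$ is given. Let $o=-xe_1$ and $w=e_2/((1+q)\sqrt\alpha)$.
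- For (ii), let $o=0$, $w=-xe_1$ and $\alpha=1/((1+q)x)^2$.

In both cases $o$, $w$ and $e_3$ are pairwise orthogonal, $\langle o+w,e_1\rangle=-x$, and $\alpha\|w\|^2=(1+q)^{-2}$. For large $\Lambda$, set

$$X=\Big[\frac{\Lambda e_3+w}{\sqrt s},\ e_3\Big],\qquad y=\Lambda e_3-o,\qquad z=y+e_1 .$$

In normalized units, $T=1$ and $L=\alpha\|o\|^2$. Let $\phi_1=(\sqrt s,0)^\top$ and $\phi_2=(0,\Lambda)^\top$. For $\theta=a_1\phi_1+a_2\phi_2$ we have

$$u(\theta)=a_1w+(a_1+a_2-1)\Lambda e_3,\qquad f(\theta,r)=\|r(u(\theta)+o-e_1)+e_1\|^2+\alpha\|u(\theta)\|^2 .$$

In particular,

$$\varphi(r):=f(\phi_1,r)=\big(1-(1+x)r\big)^2+r^2\langle w,e_2\rangle^2+(1+q)^{-2}.$$

On $[0,1/(1+s)]$ we have $\varphi'/2\le-(1+x)/(1+q)+\langle w,e_2\rangle^2$. So $\varphi$ decreases on this interval when $x$ is large.

We claim that, for such a fixed $x$,

$$\lim_{\Lambda\to\infty}M=\min\Big\{1,\ \varphi\Big(\frac1{1+s}\Big)\Big\}.\tag{12}$$

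The monocultures $\phi_2$ and $\phi_1$ give the upper bound. For the lower bound, take monocultures of bounded cost as $\Lambda\to\infty$. Then $u(\theta)$ is bounded, so $a_1$ is bounded and $a_1+a_2\to1$. Pass to a subsequence on which $a_1$, $u(\theta)$ and $R(\theta)$ converge.

If the limit of $a_1$ is not $1$, then $\|\theta\|\ge|a_2|\Lambda\to\infty$. So $R(\theta)\to0$, and the limiting cost is at least $1$. If $a_1\to1$, then $\lim R(\theta)\le1/(1+s)$. Discarding the $e_3$ coordinates shows that the limiting cost is at least $\varphi(\lim R(\theta))\ge\varphi(1/(1+s))$. This proves (12).

The partition with groups $(q,\phi_1)$ and $(1-q,\phi_2)$ is realized by a profile, by Theorem 1. As $\Lambda\to\infty$, its cost tends to $q\,\varphi(1/(1+qs))+1-q$.

Now let $x\to\infty$. Then $\varphi(1/(1+s))\to2/(1+q)^2=\chi$, so (12) tends to $\chi$. Also $(1+x)/(1+qs)\to1/(1+q)$, so the cost of the partition tends to

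$$\frac{q(1+q^2)}{(1+q)^2}+1-q=\chi-\pi(q)^2=\chi-\big(\sqrt{2\chi}-1\big)^2 .$$

Letting $\Lambda$ grow sufficiently fast with $x$ gives $M\to\chi$ and $\liminf(M-P)\ge(\sqrt{2\chi}-1)^2$. Theorem 2 gives the matching upper limit. ∎

Taking $\chi=1$ shows that both constants in Corollary 1 are optimal for excess costs, for every $n\ge2$ and every $\beta\in(0,1)$. By (ii), the factor $(1+\sqrt2)/2$ is also the exact worst case for the full costs, taken over all $\beta$. It is approached as $\beta\to1$, although the ratio equals $1$ at $\beta=1$. Taking $\chi$ slightly above $1/2$ shows that the threshold $T/2$ cannot be raised.

## 6 Conclusion

We have determined how much learners facing a common attacker can gain by using different linear models. The worst-case factor is exactly $(1+\sqrt2)/2$, and it does not grow with the number of learners or features. There is no gain when attacks are certain or when half of the damage can be prevented.

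These results concern the average squared loss of unconstrained learners with shared data. They do not cover binding constraints on the models, learners with different labels, or the probability that all learners fail together. For a fixed $\beta\in(0,1)$, we found the exact worst-case ratio of excess costs, but only an upper bound on the ratio of full costs.
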